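# Small Skeletons Are NP-Hard to Find: Limits of Folding Place/Transition Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wallner and Wolf verify a place/transition net by folding it into a coloured net and checking the skeleton of that net. We determine worst-case limits for the folding step. Call a skeleton *conclusive* if it proves that a given place is never marked. For an absolute constant $k$, it is NP-hard to distinguish 1-safe nets that have a conclusive skeleton with at most $k$ nodes from 1-safe nets in which the place can be marked. Unless P = NP, no sound polynomial-time method, whether it folds or not, verifies all nets of the first kind. It is also NP-hard to distinguish 1-safe nets with a conclusive skeleton of constant size from those in which merging any two places destroys the proof. These results use transitions with large presets. For nets of size $n$ whose transitions consume at most five tokens, we prove the first result with skeletons of size $O(\log\log n)$. This order is optimal under the Exponential Time Hypothesis.

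## 1. Introduction

The skeleton abstraction counts tokens and forgets their colours. Wallner and Wolf [20] made it available for place/transition nets (P/T nets): they group the places into classes, regard each class as a coloured place, and check the resulting skeleton. The outcome depends on the classes. With too many, little is gained. With badly chosen ones, the skeleton has a counterexample that the net does not have.

**Example 1.1.** Let $r\ge 6$ be even. Consider the places $s,p_0,\dots,p_{r-1},\mathit{bad}$, with one token on $s$, and the transitions

$$s\to p_i+p_{i+1},\qquad p_i+p_{i+2}\to \mathit{bad}\qquad(\text{indices modulo } r).$$

This net satisfies $\varphi:\mathbf{AG}\,\mathit{bad}\le 0$. The algorithm of [20] puts all $p_i$ into one class $p$. The skeleton has the transitions $s\to 2p$ and $2p\to\mathit{bad}$, and violates $\varphi$. If we separate even from odd indices, we obtain

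$$s\to \mathit{even}+\mathit{odd},\qquad 2\,\mathit{even}\to\mathit{bad},\qquad 2\,\mathit{odd}\to\mathit{bad}.$$

This skeleton proves $\varphi$ with four places, for every $r$.

One may therefore hope for an efficient folding algorithm that finds a reasonably small proof whenever a very small one exists. Failing that, some other efficient method might verify all nets that have such a proof. We show that both are impossible unless P = NP, already for 1-safe nets and the formula $\varphi$.

The nets in our reduction guess and check refutations of a propositional formula. If the formula is unsatisfiable, the net can find a refutation and mark $\mathit{bad}$. If it is satisfiable, we fold the net by evaluating its data under a satisfying assignment. The skeleton then performs sound reasoning about integers and cannot reach a contradiction. The difficulty is that a constant-size skeleton retains only $O(\log n)$ bits of a 1-safe marking. The refutation must therefore work with a constant number of inequalities whose coefficients are polynomially bounded. We achieve this with auxiliary variables built from expander graphs.

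Section 2 reviews earlier work and Section 3 fixes notation. Section 4 constructs the refutations. Section 5 turns them into nets and proves the main result, Theorem 5.4. Section 6 shows that no deterministic polynomial-time algorithm can guarantee to merge even two places, unless P = NP. Section 7 treats transitions with small presets, where the threshold for hardness is $\Theta(\log\log n)$ under the Exponential Time Hypothesis (ETH).

## 2. Related work

Skeletons go back to Vautherin [19], and Findlow [6] studied their deadlocks. The folding algorithm of [20] was evaluated experimentally and comes without a guarantee of finding a conclusive skeleton. Bilgram et al. [2] merge colours while preserving bisimilarity, and in their setting there is a unique coarsest partition. For general transition systems, finding the coarsest refinement that removes a spurious counterexample is NP-hard [3].

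Some hardness of folding follows from graph colouring. Take transitions $s\to p+q$ for the edges of a graph and $2p\to\mathit{bad}$ for its vertices. The least number of places in a conclusive skeleton is then the chromatic number, up to an additive constant. This transfers the gap $r^{\varepsilon}$ versus $r^{1-\varepsilon}$ for $r$ vertices [21], and the gap between three colours and any constant announced in [14]. These nets, however, are trivial to verify, and it is easy to tell whether two of their places can be merged. We know of no earlier hardness result that separates constant-size skeletons from nets violating the property.

The closest technical predecessor is the theorem of Galesi, Pudlák and Thapen [7] that cutting planes refutes every unsatisfiable formula with a constant number of inequalities in memory. Their coefficients are exponential, which is too large for 1-safe nets. See [4] for the role of small coefficients. Our calculus has auxiliary variables and the product and square rules of semialgebraic proofs [9], so we make no claim about cutting planes itself. Trading large weights for additional gates is familiar from threshold circuits [8]. Our amplifier is derandomized squaring [17], whose use for reducing bias is due to Rozenman and Wigderson (see [18]).

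Section 6 uses a pruning argument in the style of [15]. Section 7 combines our construction with Lipton's zero test [13, 5], view abstraction [1], and the refinement of Rackoff's bound [16] by Künnemann et al. [12].

## 3. Basic definitions

**Definition 3.1 (P/T net).** A *net* $N=[P,T,m_0]$ has a finite set $P$ of places, a finite set $T$ of transitions and an initial marking $m_0$. Markings are multisets over $P$. A transition is a pair $\mathit{pre}\to\mathit{post}$ of such multisets. It is enabled in $m$ if $\mathit{pre}\le m$, and then leads to $m-\mathit{pre}+\mathit{post}$. The *size* of $N$ is $|P|+|T|$. The net is *1-safe* if no reachable marking has more than one token on a place.

Every net has a distinguished place $\mathit{bad}$, and $\varphi$ is always the formula $\mathbf{AG}\,\mathit{bad}\le0$. Our lower bounds thus apply to every class of formulas containing this invariant, in particular to $ACTL^*$.

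**Definition 3.2 (Folding, skeleton).** A *folding* of $N$ is a surjection $\pi:P\to Q$ that merges no other place with $\mathit{bad}$. It extends to multisets by summation. Its *skeleton* $\pi(N)$ has the places $Q$, the initial marking $\pi(m_0)$, and the transitions $\pi(\mathit{pre})\to\pi(\mathit{post})$ for $\mathit{pre}\to\mathit{post}$ in $T$. We write $\mathit{bad}$ for $\pi(\mathit{bad})$. The folding and its skeleton are *conclusive* if $\pi(N)\models\varphi$.

This is the skeleton of [20, Section 7] for an arbitrary partition of the places that respects the atomic proposition of $\varphi$. We merge all transitions that the uniformity condition of [20] permits us to merge. A finer partition of the transitions would only create duplicates.

A folding maps every run of $N$ to a run of $\pi(N)$. Hence a net with a conclusive skeleton satisfies $\varphi$.

A *3-CNF* has three distinct variables in each clause. We write $+1$ for true and $-1$ for false. ETH [11] implies that satisfiability of 3-CNFs with $v$ variables cannot be decided in time $2^{o(v)}$.

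## 4. Refutations with few small inequalities

### 4.1. A stack calculus

**Definition 4.1 (Terms, lines, axioms).** Let $Z$ be a finite set of variables ranging over $\{-1,+1\}$. We compute with integer polynomials modulo $z^2=1$ for $z\in Z$. A *term* has the form $\pm1$, $\pm z$ or $\pm zz'$. A *line* $f$ is a sum of terms and stands for the inequality $f\ge0$. It is *linear* if its degree is at most one. Its *norm* is the sum of the absolute values of its coefficients.

An *axiom* is a list of at most four terms, which we also read as their sum. Let $\mathcal A_0$ consist of all lists of at most four constants $\pm1$ with non-negative sum. Every set $\mathcal A$ of axioms is required to contain $\mathcal A_0$. In particular, $0$ and $1$ are axioms.

**Definition 4.2 (Refutation).** A *stack* is a sequence of lines, each labelled *assumed* or *derived*. There are four moves.

1. Push one of the following as a derived line: an axiom, the square of any linear line, a copy of a stack line, the sum of two stack lines, or the product of two linear stack lines.
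2. Push any line as an assumed line.
3. Delete a derived line, at any position.
4. If the top two lines are an assumed line $f$ and, above it, the derived line $-1$, replace both by the derived line $-1-f$.

A *refutation* leads from the empty stack to the stack consisting of the derived line $-1$. Its *height* is the largest number of lines on the stack. Its *norm* is the largest norm of a line that occurs on the stack or is squared.

**Lemma 4.3 (Soundness).** If an assignment makes all axioms non-negative, there is no refutation.

*Proof.* Evaluate all lines under the assignment. Every move preserves the following invariant: a derived line is non-negative whenever all assumed lines below it are. This is immediate for moves 1 to 3. In move 4, suppose the assumed lines below $f$ are non-negative. The invariant for the line $-1$ forces $f<0$, and so $-1-f\ge0$ by integrality. The final stack of a refutation violates the invariant. ∎

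We write $\Gamma\vdash_d f$ if, on any stack containing the lines $\Gamma$, we can add the derived line $f$ using at most $d$ additional positions and leaving the old stack unchanged.

**Lemma 4.4 (Composition).** Let $d\ge1$.

a) *Chain.* If $\Gamma\vdash_d f_0$ and $\Gamma,f_i\vdash_d f_{i+1}$ for all $i<r$, then $\Gamma\vdash_{d+1}f_r$.

b) *Contradiction.* If $\Gamma,-1-f\vdash_d-1$, then $\Gamma\vdash_{d+1}f$.

c) *Summation.* Suppose $\Gamma\vdash_d f_i$ for $1\le i\le r$, with repetitions allowed, and $f_1+\dots+f_r=Kf+\kappa$ for integers $K\ge1$ and $\kappa<K$. Then $\Gamma\vdash_{d+3}f$.

*Proof.* For a), delete $f_i$ as soon as $f_{i+1}$ has been derived. For b), use moves 2 and 4. For c), assume $-1-f$. Starting with $0$, form a chain of partial sums of the lines $f_i$, of $K$ copies of $-1-f$, and of $K-1-\kappa$ copies of $1$. Each link needs at most $d+1$ positions, and the total is $-1$. Apply a) and b). ∎

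For the rest of this section, $\psi$ is a 3-CNF with variables $x_1,\dots,x_v$. We write $\Gamma\vdash f$ if $\Gamma\vdash_d f$ for an absolute constant $d$, by a derivation of norm $v^{O(1)}$. We will nest Lemma 4.4 only a bounded number of times, since every induction of unbounded length is a single chain. In each summation, $r$, $K$ and $|\kappa|$ will be polynomial in $v$, so the partial sums have polynomial norm.

**Lemma 4.5 (Quadratic forms).** Let $\tau_1,\dots,\tau_h$ be linear terms and $M$ a symmetric positive semidefinite integer matrix, with $h$ and all entries bounded by $v^{O(1)}$. If $1+\tau$ is an axiom for every term $\tau$, then $\vdash\sum_{a,b}M_{ab}\tau_a\tau_b$.

*Proof.* Let the integer $\mu\ge1$ bound the entries of $M$. Write $M=V^{\top}V$ with a real $h\times h$ matrix $V$. Then $|V_{ia}|\le\sqrt{M_{aa}}\le\mu$. Put $K=2h^3\mu+1$, and obtain $U$ by rounding each entry of $KV$ to a nearest integer. The integer matrix $E=K^2M-U^{\top}U$ satisfies $|E_{ab}|\le hK\mu+h/4$. Hence $\kappa=\sum_{a,b}|E_{ab}|\le 2h^3K\mu<K^2$. Now apply summation to

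$$\sum_i\Big(\sum_aU_{ia}\tau_a\Big)^2+\sum_{E_{ab}\ne0}|E_{ab}|\big(1+\operatorname{sgn}(E_{ab})\tau_a\tau_b\big)=K^2\sum_{a,b}M_{ab}\tau_a\tau_b+\kappa .\qquad∎$$

### 4.2. Amplifying a disagreement

We build a circuit of multiplication gates whose outputs have a small average as soon as one input is $-1$.

**Lemma 4.6 (Gabber and Galil, see [10, Theorem 8.2]).** For every perfect square $h$, an undirected 8-regular multigraph on $h$ vertices can be constructed in time $h^{O(1)}$ such that all eigenvalues of its adjacency matrix on the vectors orthogonal to $\mathbf 1$ have absolute value at most $5\sqrt2$.

Note that $(5\sqrt2/8)^6<1/2$. For $\Lambda=2^t$, let $A$ be the $6t$-th power of this matrix. It is symmetric, has non-negative integer entries, and has row sums $D=\Lambda^{18}$. Its eigenvalues on the vectors orthogonal to $\mathbf 1$ lie in $[0,D/\Lambda]$.

Level $0$ of the circuit has $h_0=4v^2$ nodes. Given level $\ell$ with $h_\ell$ nodes, we choose a power of two $\Lambda_\ell$ and take the corresponding $A_\ell$ and $D_\ell$. For each ordered pair $(a,b)$ of nodes, level $\ell+1$ has $A_\ell(a,b)$ gates that multiply $a$ and $b$. So $h_{\ell+1}=D_\ell h_\ell$ is again a perfect square. We also define integer bounds

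$$b_0=h_0-1,\qquad b_{\ell+1}=\left\lfloor\frac{D_\ell h_\ell^2+(\Lambda_\ell-1)D_\ell b_\ell^2}{\Lambda_\ell h_\ell}\right\rfloor .$$

The ratios $\theta_\ell=b_\ell/h_\ell$ satisfy $0\le\theta_{\ell+1}\le 1/\Lambda_\ell+(1-1/\Lambda_\ell)\theta_\ell^2$. We choose the $\Lambda_\ell$ in two phases.

- While $\theta_\ell>1/4$, take $\Lambda_\ell=16$. Then $1-\theta_{\ell+1}\ge\frac{15}{16}(1-\theta_\ell^2)\ge\frac{75}{64}(1-\theta_\ell)$. This phase has $O(\log v)$ steps.
- In step $i=0,1,\dots$ of the second phase, we have $\theta_\ell\le\frac12\,2^{-2^i}$. Taking $\Lambda_\ell=4\cdot2^{2^{i+1}}$ gives $\theta_{\ell+1}\le\frac12\,2^{-2^{i+1}}$. We stop as soon as $2^{2^i}\ge v+1$.

In both phases the product of the $\Lambda_\ell$ is $v^{O(1)}$. The circuit therefore has polynomial size and is computable in polynomial time. Its last level $L$ satisfies

$$(v+1)\,b_L<h_L.\tag{1}$$

**Definition 4.7 (Axioms of a formula).** For each $i\in\{0,\dots,v\}$, take a copy of the circuit whose level $0$ consists of $x_1,\dots,x_i$ and $h_0-i$ constants $1$. Let $Z_v$ contain $x_1,\dots,x_v$ and a fresh variable for every gate of every copy. The set $\mathcal A_\psi$ consists of $\mathcal A_0$ and

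- $1+\tau$ for every term $\tau$;
- $z-z'z''$ and $z'z''-z$ for every gate $z$ with inputs $z',z''$;
- $y_1+y_2+y_3+1$ for every clause of $\psi$ with literals $y_1,y_2,y_3$, where a negated variable $x$ is written $-x$.

Every satisfying assignment of $\psi$ extends, by evaluating the gates, to an assignment that makes all these axioms non-negative.

A *prefix* is a word $u\in\{-1,+1\}^i$ with $0\le i\le v$. Put

$$\operatorname{miss}(u)=i-1-\sum_{a\le i}u_ax_a .$$

This line says that $x$ does not begin with $u$. For the empty word $\epsilon$, we have $\operatorname{miss}(\epsilon)=-1$.

Given $u$, consider copy $|u|$ of the circuit. For a node $a$, let $\tau_a$ be its variable (or its constant $1$), multiplied by the sign that the node takes on input $u$. Let $c_\ell(u)$ be the sum of the $\tau_a$ on level $\ell$. This is a linear line, and $\operatorname{miss}(u)=b_0-c_0(u)$. If the gate $g$ has inputs $a,b$, then both $\pm(\tau_g-\tau_a\tau_b)$ are axioms.

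**Lemma 4.8 (Amplification).** For every prefix $u$:

a) $\vdash c_\ell(u)$ for all $\ell\le L$;

b) $\operatorname{miss}(u)\vdash b_L-c_L(u)$;

c) $h_L-1-c_L(u)\vdash\operatorname{miss}(u)$.

*Proof.* Fix $\ell<L$, omit this index, and put $c=c_\ell(u)$ and $c'=c_{\ell+1}(u)$. Let $J$ be the all-ones matrix. The matrices

$$hA-DJ\qquad\text{and}\qquad DhI+(\Lambda-1)DJ-\Lambda hA$$

annihilate $\mathbf 1$ and have non-negative eigenvalues on its orthogonal complement. Apply Lemma 4.5 to both, with the terms of level $\ell$. The quadratic forms of $I$ and $J$ are $h$ and $c^2$. Summing gate axioms gives $\vdash\pm(c'-\sum_{a,b} A_{ab}\tau_a\tau_b)$. Summation therefore yields

$$\vdash\ hc'-Dc^2,\tag{2}$$

$$\vdash\ Dh^2+(\Lambda-1)Dc^2-\Lambda hc'.\tag{3}$$

a) The axioms $1+u_ax_a$ sum to $c_0(u)-(h_0-2|u|)$, and $h_0\ge2|u|$. This settles level $0$. For any other level, (2) and $D$ copies of the square $c^2$ sum to $hc'$.

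b) We use the chain of lines $b_\ell-c_\ell(u)$, which begins with $\operatorname{miss}(u)$. By a) we can derive $b_\ell+c$. Multiplying it by $b_\ell-c$ gives $b_\ell^2-c^2$. Adding $(\Lambda-1)D$ copies of this line to (3) gives

$$Dh^2+(\Lambda-1)Db_\ell^2-\Lambda hc'=\Lambda h\,(b_{\ell+1}-c')+\kappa,\qquad 0\le\kappa<\Lambda h .$$

Summation yields the next line of the chain.

c) Assume $-1-\operatorname{miss}(u)$, which equals $c_0(u)-h_0$. We use the chain of lines $c_\ell(u)-h_\ell$. From $c-h$ and the derivable line $c+h$ we obtain $c^2-h^2$. Adding $D$ copies of it to (2) gives $h(c'-h_{\ell+1})$, so summation yields the next line. The last line, $c_L(u)-h_L$, and the premise sum to $-1$. Conclude by Lemma 4.4 b). ∎

### 4.3. Packing clauses into one line

For a set $Y$ of at most $v+1$ prefixes, put

$$\operatorname{pack}(Y)=h_L-1-\sum_{u\in Y}c_L(u).$$

This single line of polynomial norm can stand in for all the lines $\operatorname{miss}(u)$ with $u\in Y$.

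**Lemma 4.9 (Packing).** We have $\operatorname{pack}(Y)\vdash\operatorname{miss}(u)$ for all $u\in Y$. Conversely, if $\Gamma\vdash\operatorname{miss}(u)$ for all $u\in Y$, then $\Gamma\vdash\operatorname{pack}(Y)$.

*Proof.* Add to $\operatorname{pack}(Y)$ the derivable lines $c_L(u')$ for $u'\in Y\setminus\{u\}$. The result is $h_L-1-c_L(u)$, and Lemma 4.8 c) applies. Conversely, Lemma 4.8 b) gives $\Gamma\vdash b_L-c_L(u)$ for all $u\in Y$. These lines sum to $\operatorname{pack}(Y)+\kappa$, where $\kappa=|Y|b_L-h_L+1\le0$ by (1). ∎

**Theorem 4.10 (Small refutations).** There are a constant $d$ and a polynomial $\beta$ such that, for every unsatisfiable $\psi$, the set $\mathcal A_\psi$ has a refutation of height at most $d$ and norm at most $\beta(v)$.

*Proof.* A prefix $u$ of length $v$ falsifies some clause. The axiom of that clause is $1-\sum_{a\in C}u_ax_a$ for a set $C$ of three indices. Adding $1$ and the axioms $1-u_ax_a$ for $a\notin C$ gives $\vdash\operatorname{miss}(u)$.

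For a shorter prefix $u$, let $u^+$ and $u^-$ be its two extensions by one sign, and let $z=x_{|u|+1}$. Since $\operatorname{miss}(u^\pm)=\operatorname{miss}(u)+1\mp z$ and $z^2=1$, we have

$$(1+z)\operatorname{miss}(u^+)+(1-z)\operatorname{miss}(u^-)=2\operatorname{miss}(u).$$

Hence $\operatorname{miss}(u^+),\operatorname{miss}(u^-)\vdash\operatorname{miss}(u)$.

Start with $Y=\emptyset$ and repeat the following step. If $Y$ contains both $u^+$ and $u^-$ for some $u$, replace them by $u$. Otherwise add the lexicographically next word of length $v$. This process is a binary counter. It always has $|Y|\le v+1$, and it ends with $Y=\{\epsilon\}$.

Let $Y'$ follow $Y$. By Lemma 4.9 and the two preceding observations, $\operatorname{pack}(Y)\vdash\operatorname{miss}(u)$ for all $u\in Y'$. Hence $\operatorname{pack}(Y)\vdash\operatorname{pack}(Y')$. Lemma 4.9 also gives $\vdash\operatorname{pack}(\emptyset)$ and $\operatorname{pack}(\{\epsilon\})\vdash-1$. One chain joins all these derivations. ∎

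The refutation has exponential length. Our reductions never compute it and use only $d$ and $\beta$.

## 5. Nets with a skeleton of constant size

### 5.1. Register programs

**Definition 5.1 (Register program).** A *register program* has finitely many registers and locations, including the locations $\mathit{start}$ and $\mathit{bad}$. It runs nondeterministically over variables $Z$ and axioms $\mathcal A$, with a capacity $B\ge4$. Each register holds a multiset of at most $B$ terms and is initially empty. An instruction leads from a location to a location and is of one of three kinds.

- A *transfer* removes and inserts at most four terms altogether. Each is specified by a register and one of the patterns $\pm1,\sigma,\tau,-\tau,\sigma\tau$. The parameters $\sigma,\tau$ may be instantiated by any terms for which all occurring patterns are terms.
- $\operatorname{axiom}(R)$ inserts the terms of any one axiom into $R$.
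- $\operatorname{empty}(R)$ can be executed only if $R$ is empty.

The net $N(Z,\mathcal A,B)$ of a program has a place for every location. Each register $R$ has cells $1,\dots,B$. Cell $i$ has a place $[R,i,\bot]$, meaning that it is free, and a place $[R,i,\tau]$ for every term $\tau$. Initially, $\mathit{start}$ and all places $[R,i,\bot]$ are marked.

There is a transition for every instance of a transfer or axiom instruction and every choice of distinct cells for its terms. It moves the location token. For a removed term it moves a token from $[R,i,\tau]$ to $[R,i,\bot]$, and for an inserted term it does the reverse. The transition for $\operatorname{empty}(R)$ moves the location token and has self-loops on all $B$ places $[R,i,\bot]$. The locations together carry one token, and so does each cell. Hence the net is 1-safe.

The *sign net* $S_B$ of the program has the locations and three places $[R,+1]$, $[R,-1]$, $[R,\bot]$ per register. Initially, $\mathit{start}$ has one token and each $[R,\bot]$ has $B$ tokens. Its transitions are formed in the same way from the instances over $(\emptyset,\mathcal A_0)$, without cell numbers. In particular, $\operatorname{empty}(R)$ has a self-loop of weight $B$ on $[R,\bot]$.

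The three places of a register always hold $B$ tokens together, so this test is exact. Thus $S_B$ executes the same program over $(\emptyset,\mathcal A_0)$. For a fixed program, its size does not depend on $B$, and it has $B^{O(1)}$ reachable markings.

**Lemma 5.2 (Assignments give foldings).** If an assignment $\alpha$ makes all axioms of $\mathcal A$ non-negative, then $S_B$ is a skeleton of $N(Z,\mathcal A,B)$.

*Proof.* Map $[R,i,\tau]$ to $[R,\alpha(\tau)]$, map $[R,i,\bot]$ to $[R,\bot]$, and keep the locations. Evaluation fixes the constants and commutes with negation and multiplication. It therefore maps instances of a transfer to instances of the same transfer. It also maps $\mathcal A$ into $\mathcal A_0$. Tests and initial markings correspond by construction. Every node of $S_B$ is an image, because $\pm1$ are terms, $\mathcal A_0\subseteq\mathcal A$ and $B\ge4$. ∎

### 5.2. Checking refutations

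**Lemma 5.3 (Proof checker).** For every $d$ there is a register program with the following properties.

a) Over $(\emptyset,\mathcal A_0)$, it never reaches $\mathit{bad}$.

b) If $\mathcal A$ has a refutation of height at most $d$ and norm at most $\beta$, and $B\ge\beta^2+4$, then $N(Z,\mathcal A,B)$ can mark $\mathit{bad}$.

*Proof.* A register represents the sum of its terms. We use registers $R_1,\dots,R_d$ for the stack and auxiliary registers $H_0,\dots,H_4$. "While $R$" denotes a loop whose body begins by removing a term from $R$ and whose only exit is $\operatorname{empty}(R)$. Such loops can erase a register or move its content to another register, with or without negation. We need four further routines.

- *Guess $R$.* Insert an arbitrary term into $R$, any number of times.
- *Add $R$ to $R'$.* Move the content of $R$ to $H_0$. While $H_0$: remove $\tau$ and insert it into both $R$ and $R'$.
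- *Add the product of $R$ and $R'$ to $R''$.* Add $R$ to $H_1$. While $H_1$, do the following. Move one term from $H_1$ to $H_3$, and add $R'$ to $H_2$. While $H_2$: remove $\tau$ from $H_2$ and $\sigma$ from $H_3$, and insert $\sigma$ into $H_3$ and $\sigma\tau$ into $R''$. After this inner loop, erase $H_3$.
- *Check $R$.* Remove the term $-1$ from $R$, then execute $\operatorname{empty}(R)$.

Every terminating execution of an addition routine has the stated effect, preserves its operands and leaves $H_0,\dots,H_3$ empty. A check terminates only if $R$ represented $-1$.

There is a main location for each sequence of at most $d$ labels "assumed" or "derived". At a main location, the program may remove a pair $\tau,-\tau$ from a register. It may also choose a move that fits the labels, execute it, and go to the main location for the new labels.

- Move 1 uses $\operatorname{axiom}$ or the addition routines on the first unused stack register. For a square, it guesses $H_4$, adds the product of $H_4$ with itself, and erases $H_4$.
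- Move 2 guesses the first unused stack register.
- Move 3 erases a register and moves the contents of the higher stack registers down.
- Move 4 checks the top register, negates the register below it by way of $H_0$, and inserts $-1$ there.

From the main location for a single derived line, the program may also check $R_1$ and go to $\mathit{bad}$. No instruction leaves $\mathit{bad}$. All routines are expanded in place, so the program is finite and depends only on $d$.

Over $Z=\emptyset$, every line is an integer and hence linear. Every passage between main locations therefore performs a legal move on the represented lines or leaves them unchanged. Reaching $\mathit{bad}$ would give a refutation of $\mathcal A_0$, contrary to Lemma 4.3. This proves a).

For b), follow the refutation and cancel all opposite pairs after each move. Each stack register then has at most $\beta$ terms, and a linear line has only linear terms. All products that are needed are therefore terms. No register needs more than $\max(\beta^2,2\beta,\beta+1,4)\le B$ cells during a move. ∎

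**Theorem 5.4 (Constant-size skeletons).** There is a constant $k_0$ such that every 3-CNF $\psi$ can be transformed in polynomial time into a 1-safe net $N_\psi$, with all arc weights equal to one, for which the following holds.

a) If $\psi$ is satisfiable, then $N_\psi$ has a conclusive skeleton of size $k_0$ with polynomially many reachable markings.

b) If $\psi$ is unsatisfiable, then $N_\psi$ violates $\varphi$.

*Proof.* Take $d$ and $\beta$ from Theorem 4.10 and the program from Lemma 5.3. Let $B$ be the least number of the form $2^{2^t}$ with $B\ge\beta(v)^2+4$, and put $N_\psi=N(Z_v,\mathcal A_\psi,B)$. Then $B=v^{O(1)}$, and $N_\psi$ has size $v^{O(1)}$ and is computable in polynomial time.

If $\psi$ is satisfiable, then $S_B$ is a skeleton of $N_\psi$ by Lemma 5.2. It is conclusive by Lemma 5.3 a). If $\psi$ is unsatisfiable, apply Theorem 4.10 and Lemma 5.3 b). ∎

The skeleton $S_B$ depends only on $v$. It is known in advance, and only the assignment of places to its classes is missing.

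Call a test *sound* if it accepts only nets that satisfy $\varphi$.

**Corollary 5.5 (No efficient substitute).** Suppose a sound test accepts every 1-safe net with a conclusive skeleton of size at most $k_0$. If it runs in polynomial time, then P = NP. If the set of nets it accepts is in coNP, then NP = coNP.

*Proof.* The test accepts $N_\psi$ exactly if $\psi$ is satisfiable. ∎

The second statement covers, for example, the test that the integer state equation has no solution marking $\mathit{bad}$.

Deadlocks play no role in Theorem 5.4, since an idle loop at every location makes $N_\psi$ and $S_B$ deadlock-free. The theorem also applies to refining the skeleton of a coloured net. Indeed, $N_\psi$ is the unfolding of a uniform coloured net that has the locations and two places per register, for free and for occupied cells. The conclusive folding splits each of these places into at most two.

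## 6. Hardness of merging two places

We now place several nets $N_\psi$ behind a lock that opens only when places are merged.

Let $\psi_1,\dots,\psi_r$, with $r\ge2$, be 3-CNFs with the same number of variables, and hence the same even capacity $B$. Let $N_j$ be $N_{\psi_j}$ with one further marked place that has a self-loop with every transition. We add the same place to $S_B$. Every transition of $N_j$ now has at least two pre-places. Let $m_{0j}$ be the initial marking of $N_j$.

**Definition 6.1 (Locked net).** The net $N^*$ contains copies of $N_1,\dots,N_r$ that share $\mathit{bad}$ and are otherwise disjoint. It has two further places $s_1,s_2$ and three *banks*. Bank $a\in\{1,2,3\}$ consists of a place $e_a$ and the places $\mathit{key}_{a,j,0}$ and $\mathit{key}_{a,j,1}$ for $1\le j\le r$. The initial marking is $s_1+s_2$.

We require that $2^{r-1}$ is at least the number of places. Give the places $p\ne\mathit{bad}$ distinct names $\nu(p)\in\{0,1\}^r$, such that the $B$ places $[R,i,\bot]$ of each register form pairs with complementary names. For all $a$, all $j$, and all $p\ne\mathit{bad}$ outside bank $a$, add the transitions

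$$\begin{aligned}
\operatorname{put}(a,j,p):&\quad s_1+s_2\ \to\ e_a+\mathit{key}_{a,j,\nu_j(p)}+p,\\
\operatorname{open}(a,j,p):&\quad e_a+\mathit{key}_{a,j,1-\nu_j(p)}+p\ \to\ m_{0j}.
\end{aligned}$$

**Lemma 6.2 (Foldings of the locked net).** There is an absolute constant $k_1$ such that:

a) $N^*$ is 1-safe and satisfies $\varphi$.

b) If a conclusive folding merges places $p,q$ with $\nu_j(p)\ne\nu_j(q)$, then $\psi_j$ is satisfiable.

c) If at most one of the $\psi_j$ is unsatisfiable, then $N^*$ has a conclusive skeleton of size at most $k_1$.

*Proof.* a) The first step is some $\operatorname{put}(a,j,p)$. It leaves two tokens in bank $a$ and one token outside it. Every transition other than an open-transition of bank $a$ needs at least two tokens outside this bank. An open-transition of bank $a$ would have to use $p$, and then it needs a different key. So the marking is dead.

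b) Choose a bank $a$ that contains neither $p$ nor $q$. In the skeleton, the images of $\operatorname{put}(a,j,p)$ and $\operatorname{open}(a,j,q)$ can fire in turn. They lead to the image of $m_{0j}$. If $\psi_j$ were unsatisfiable, the image of a run of $N_j$ would now mark $\mathit{bad}$.

c) Choose $i$ such that $\psi_j$ is satisfiable for all $j\ne i$. Form classes as follows.

- The places $s_1$, $s_2$, $e_a$, $\mathit{key}_{a,i,0}$, $\mathit{key}_{a,i,1}$ and $\mathit{bad}$ are singletons.
- The other keys of each bank form one class.
- The places of $N_i$ other than $\mathit{bad}$ form one class.
- All $N_j$ with $j\ne i$ are folded onto one common copy of $S_B$.

Then split each class other than $\{\mathit{bad}\}$ according to the bit $\nu_i$. Let $\pi$ be the resulting folding.

The number of classes is bounded, so the transitions with at most six pre-places and six post-places have boundedly many images. The remaining transitions are the emptiness tests and the open-transitions. Apart from boundedly many places, they involve the complete sets of places $[R,\cdot,\bot]$ of boundedly many registers. The bit $\nu_i$ divides each such set into equal halves. These transitions therefore also have boundedly many images.

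In $\pi(N^*)$, the first step is the image of some $\operatorname{put}(a,j',p)$. By the token count in a), a second step must be the image of some $\operatorname{open}(a,j,q)$ with $\pi(q)=\pi(p)$. If $j=i$, the singleton key classes force $j'=i$ and $\nu_i(p)=1-\nu_i(q)$. This contradicts $\pi(q)=\pi(p)$. So the marking after two steps is $\pi(m_{0j})$ for some $j\ne i$. From then on, only images of transitions of the nets $N_{j''}$ with $j''\ne i$ can fire. Forgetting the bit $\nu_i$ turns the rest of the run into a run of $S_B$, which never marks $\mathit{bad}$. ∎

**Theorem 6.3 (No guaranteed reduction).**

a) Among 1-safe nets that satisfy $\varphi$, it is NP-hard to distinguish those with a conclusive skeleton of size at most $k_1$ from those in which no conclusive folding merges any two places.

b) Suppose a deterministic polynomial-time algorithm returns a conclusive folding that merges at least two places, whenever its input is a 1-safe net that has more than $k_1$ places and a conclusive skeleton of size at most $k_1$. Then P = NP.

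*Proof.* Let $\psi$ have $v$ variables and put $r=v$. All formulas $\psi_j$ below have $O(v^2)$ variables, so $N^*$ has $v^{O(1)}$ places. By adding unused variables, we may assume that $v$ is so large that the requirement of Definition 6.1 holds and $N^*$ has more than $k_1$ places.

For a), take $\psi_j=\psi$ for all $j$ and apply Lemma 6.2.

For b), we decide whether $\psi$ is satisfiable. We maintain a set $Y$ of prefixes of equal length with the following invariant: if $\psi$ is satisfiable, some solution extends a member of $Y$. Start with $Y=\{\epsilon\}$. In each of $v$ rounds, replace every prefix by its two extensions, and then prune until $|Y|<r$. Thus we always have $|Y|<2r$.

To prune, choose distinct $u_1,\dots,u_r\in Y$. Let $\psi_j$ express that $x$ satisfies $\psi$ and extends a member of $Y\setminus\{u_j\}$. The usual encoding gives 3-CNFs with $O(v^2)$ variables, which we pad to the same number. If $\psi$ is satisfiable, the invariant shows that at most one $\psi_j$ is unsatisfiable. By Lemma 6.2 c), the algorithm then returns a conclusive folding of $N^*$ that merges some $p\ne q$. Choose $j$ with $\nu_j(p)\ne\nu_j(q)$. By Lemma 6.2 b), $\psi_j$ is satisfiable, so deleting $u_j$ preserves the invariant.

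If the algorithm ever exceeds its time bound or fails to return a folding that merges two places, we reject. Otherwise we accept exactly if one of the final words satisfies $\psi$. We never accept an unsatisfiable formula, and the invariant ensures that we accept every satisfiable one. ∎

Determinism matters in b). Under the stated promise, merging a random pair of places is conclusive with probability bounded away from zero. Also, $N^*$ itself is easy to verify by search, so Theorem 6.3 concerns folding algorithms only. Other methods are covered by Corollary 5.5.

## 7. Extension to transitions with small presets

The only transitions of $N_\psi$ with more than five pre-places are the emptiness tests. We now determine how large the skeletons must be if such transitions are forbidden.

### 7.1. Hardness for skeletons of size $O(\log\log n)$

**Theorem 7.1.** There is a constant $k_2$ with the following property. Among 1-safe nets of size $n$ whose transitions consume and produce at most five tokens each, it is NP-hard to distinguish those with a conclusive skeleton of size at most $k_2\log\log n$ from those that violate $\varphi$.

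*Proof.* We replace the tests by Lipton's construction. Put $B_j=2^{2^j}$, so that $B=B_t$. For $0\le j\le t$, add registers $X_j,Y_j,T_j$ of capacity $B_j$. They only ever hold the term $1$. Below, "repeat" permits any number of iterations.

- $\operatorname{Clear}_0$: remove two terms $1$ from $T_0$.
- $\operatorname{Flush}_j(R)$: repeat {move a term $1$ from $R$ to $T_j$}; $\operatorname{Clear}_j$.
- $\operatorname{Clear}_{j+1}$: repeat {insert $1$ into $X_j$; repeat {move a term $1$ from $T_{j+1}$ to $Y_j$}; $\operatorname{Flush}_j(Y_j)$}; $\operatorname{Flush}_j(X_j)$.

Suppose that the new registers with index below $j$ are empty. We claim that $\operatorname{Clear}_j$ can terminate exactly if $T_j$ is full, and that its only effect is then to empty $T_j$. This is clear for $j=0$. Assume it for $j$, let $T_j$ be empty, and let $R$ have capacity $B_j$. Then $\operatorname{Flush}_j(R)$ can terminate exactly if $R$ holds $B_j$ terms $1$, and its only effect is to empty $R$. A terminating execution of $\operatorname{Clear}_{j+1}$ therefore has exactly $B_j$ outer iterations, each with exactly $B_j$ inner iterations. It removes $B_j^2=B_{j+1}$ terms from $T_{j+1}$, and such an execution exists if $T_{j+1}$ is full. This proves the claim.

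Now replace $\operatorname{empty}(R)$ by

$$\text{repeat \{insert $1$ into $R$ and into $T_t$\}};\quad \operatorname{Clear}_t;\quad \operatorname{Flush}_t(R).$$

This can terminate exactly if $R$ was empty, and it then leaves all registers as they were. The argument holds both in $N_\psi$ and in the sign net.

We keep one copy of each $\operatorname{Clear}_j$. A call marks a return place belonging to its call site, and the return consumes that token. At most one call of each $\operatorname{Clear}_j$ is active at a time, so returns are correct and the net stays 1-safe. Each $\operatorname{Clear}_j$ has boundedly many call sites. The sign net thus has size $O(t)=O(\log\log n)$. Lemma 5.2 remains valid when the return places are kept as singletons, and the proof of Theorem 5.4 applies. ∎

### 7.2. A test that subsumes smaller skeletons

The next lemma adapts [12, Lemma 3.5]. We repeat their argument because we need it for nets with self-loops and with a bound on consumption only.

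**Lemma 7.2 (Small witnesses).** Consider a net with at most $k$ places whose transitions consume at most $w\ge1$ tokens each. There is a number $K=(w+1)^{O(2^k)}$, depending only on $k$ and $w$, such that every minimal marking from which $\mathit{bad}$ can be marked has at most $K$ tokens.

*Proof.* Put $L_0=0$, $M_i=wL_{i-1}+1$, $\Pi_i=M_1\cdots M_i$ and $L_i=i!\,\Pi_i+L_{i-1}$. We show that, with $i$ places, a coverable target of at most one token can be covered within $L_i$ steps. The case $i=0$ is trivial.

Call a marking *thin* if its $j$-th smallest entry is below $M_j$ for all $j$. There are at most $i!\,\Pi_i$ thin markings. A shortest covering run repeats no marking, so we are done if all its markings are thin. Otherwise it reaches, within $i!\,\Pi_i$ steps, a marking whose $j$-th smallest entry is at least $M_j$ for some $j$. Keep only the $j-1$ places with the smallest entries. By induction, the restricted target can be covered from there within $L_{j-1}$ steps. Every other place holds more than $wL_{j-1}$ tokens, so the same sequence covers the target in the whole net.

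A covering run of length at most $L_k$ needs at most $K=wL_k+1=M_{k+1}$ initial tokens. Finally, $\Pi_1=1$ and $\Pi_{i+1}\le(w+1)\,i!\,\Pi_i^2$. Hence

$$2^{-(k+1)}\log\Pi_{k+1}\le\sum_{i\ge1}2^{-(i+1)}\log\big((w+1)\,i!\big)=O(\log(w+1)),$$

and $K\le\Pi_{k+1}$. ∎

**Theorem 7.3.** For nets of size $n$ whose transitions consume at most $w$ tokens each, there is a sound test that accepts every net having a conclusive skeleton with at most $k$ places. It runs in time $n^{(w+1)^{O(2^k)}}$, up to a factor polynomial in the input length.

*Proof.* Take $K$ from Lemma 7.2. A *view* of a marking is a sub-multiset with at most $K$ tokens. Compute the least set $\mathcal V$ that contains the views of $m_0$ and is closed under the following rule: if $m$ has at most $K+w$ tokens, all views of $m$ are in $\mathcal V$, and a transition leads from $m$ to $m'$, then all views of $m'$ are in $\mathcal V$. This takes $n^{O(K+w)}$ operations. Accept if the single token on $\mathit{bad}$ is not in $\mathcal V$.

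For soundness, we show by induction on runs that $\mathcal V$ contains all views of reachable markings. Let $\mathit{pre}\to\mathit{post}$ lead from a reachable $m_1$ to $m_2$, and let $y$ be a view of $m_2$. The marking $m=\mathit{pre}+\max(y-\mathit{post},0)$ satisfies $m\le m_1$ and has at most $K+w$ tokens. Its successor contains $y$, so the rule adds $y$.

Now let $\pi$ be a conclusive folding with at most $k$ classes. Let $\mathcal U$ be the upward-closed set of markings of $\pi(N)$ from which $\mathit{bad}$ can be marked. We show that $\pi(y)\notin\mathcal U$ for all $y\in\mathcal V$. This holds for the views of $m_0$. Consider a first application of the rule that adds a view $y$ of $m'$ with $\pi(y)\in\mathcal U$. Then $\pi(m')\in\mathcal U$, and so $\pi(m)\in\mathcal U$. Transitions of $\pi(N)$ also consume at most $w$ tokens. By Lemma 7.2, $\pi(m)$ contains a member of $\mathcal U$ with at most $K$ tokens. That member is the image of a view of $m$, which was already in $\mathcal V$. This is a contradiction, so the test accepts. ∎

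For fixed $w$ and $k$, this test runs in polynomial time. Theorem 5.4 therefore needs unbounded presets unless P = NP. For fixed $w$ and $k\le\frac12\log_2\log_2n$, the test runs in time $2^{n^{o(1)}}$. Under ETH, the order $\log\log n$ in Theorem 7.1 is therefore optimal.

## 8. Conclusion

Unless P = NP, no sound polynomial-time method matches the proving power of constant-size skeletons, even for one invariant of 1-safe nets. Under the same assumption, no deterministic polynomial-time folding algorithm can guarantee any reduction on the nets that have such a skeleton. With bounded presets, and assuming ETH, the first of these barriers begins at skeleton size $\Theta(\log\log n)$.

These are worst-case results with large constants. They do not conflict with the experimental success of the algorithm in [20], but they show that a guarantee for any efficient successor requires a restricted class of nets.

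Two questions remain open. The first is the least number of skeleton places for which Theorem 5.4 holds. The second is whether, for bounded presets and a fixed skeleton, a polynomial-time test like that of Theorem 7.3 exists for invariants whose violations are not upward closed.
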